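# THE DIMENSION OF REGULAR REPRESENTATIONS IN CONVEX COMPOSITE NDO

Claude

*Autonomous unpublished manuscript*

Burke's second order conditions for minimizing $F=h\circ f$, with $h:\mathbb R^m\to\mathbb R$ convex and $f:\mathbb R^n\to\mathbb R^m$ of class $C^2$, have no gap when the pair $(h,f)$ satisfies a regularity condition. We ask how large $m$ must be for some representation of $F$ to be regular. Let $n\ge2$, and let $F$ be the maximum of a compact family of $C^2$ functions, all active at the origin, whose Hessians approach their values there at the rate $(\log 1/|x|)^{-a}$. We prove that the worst case value of $m$ lies between $2/a+2n-3$ and $\max\{2/a+2n+5,\lceil 7n/2\rceil\}$. If the rate is slower than every such power, there are examples for which no finite $m$ suffices. We also construct, for each $N\ge2$, a maximum of $N$ twice continuously differentiable functions of two variables that requires $m=N$.

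*Key words:* Composite functions, second order regularity, decomposable functions, metric entropy.

## 1. Introduction

We are concerned with the local analysis of the problem

$$\text{P:}\quad\text{minimize}\quad F(x):=h(f(x)),\qquad x\in\mathbb R^n,$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $f$ is $C^2$. Ioffe [9] obtained second order conditions for P when $h$ is a continuous sublinear function on a Banach space. Burke [3] treated arbitrary finite convex $h$ on $\mathbb R^m$. His necessary condition holds on the closure of a cone $K$, his sufficient condition is imposed on a cone $D\supset K$, and he calls the problem regular when $\overline K=D$.

The cone $D$ depends only on $F$, but $K$ depends on $(h,f)$. For instance, $F(x)=x^2$ is not regular when the square is placed in $h$, and is regular when it is placed in $f$. This suggests extending the reach of Burke's theorem by changing the representation. The same idea underlies cone reducibility [1] and Shapiro's decomposable functions [17], whose calculus has been developed further by Ouyang and Milzarek [13]. There one seeks a representation in which $h$ is sublinear and $f$ vanishes at the reference point.

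We study the limits of this idea on a class where it always succeeds in infinite dimensions, namely maxima of compact families of $C^2$ functions that are all active at the reference point. By a theorem of Rockafellar [15], every such function has a representation with $m=n+1$. A regular representation can be much larger. In the worst case its size depends on the modulus of continuity of the Hessians, through the exponent $a$ defined in (2.4). For $n\ge2$ we prove the following.

1. If $a>0$, then $\max\{\lfloor 2/a\rfloor+2n+5,\lceil7n/2\rceil\}$ components suffice, even for a decomposition in Shapiro's sense (Theorem 3.3).
2. At least $2/a+2n-3$ components can be necessary, even when every finite convex $h$ is allowed. If $a=0$, there may be no regular representation of finite dimension (Theorem 4.3).
3. A minimax problem with $N$ pieces of class $C^2$ in two variables can require $N$ components (Theorem 4.8). By the first result, nine suffice for every $N$ if the Hessians are Hölder continuous.

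The first two bounds differ by at most eight when $n\le3$ and $a>0$, and for every $n$ when $0<a\le4/(3n)$. For large $a$ we do not determine the coefficient of $n$, which lies between $2$ and $7/2$.

Individual failures of cone reducibility are known; see [18, Appendix B] for a recent one. Pirani [14] studies a minimal dimension problem for smooth difference-of-convex decompositions. We know of no earlier bounds of the above kind for regular representations or for decompositions.

Section 2 fixes the terminology, and Sections 3 and 4 contain the upper and lower bounds. In Section 5 we show that the dependence on $a$ disappears when regularity is relaxed by a term $o(t^2)$.

## 2. A review of the regularity condition

The reference point is the origin, and $F(0)=0$. We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $S$ for the unit sphere of $\mathbb R^n$. Throughout, $n\ge2$.

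A *representation of dimension $m$* is a pair $(h,f)$, with $h:\mathbb R^m\to\mathbb R$ convex and $f$ of class $C^2$ near $0$, such that $F=h\circ f$ near $0$. Following [3], put

$$\Delta F(d):=h(f(0)+f'(0)d)-h(f(0)),$$

$$K:=\{d:\Delta F(td)\le0\text{ for some }t>0\},\qquad D:=\{d:F'(0;d)\le0\}.$$

One has $F'(0;d)=h'(f(0);f'(0)d)\le\Delta F(d)$, and $K\subset D$ are convex cones. Let $M:=\{y\in\partial h(f(0)):f'(0)^Ty=0\}$. By [3, Theorem 4.1], a local minimum at $0$ implies

$$\max_{y\in M}\langle y,f''(0)(d,d)\rangle\ge0\tag{2.1}$$

for $d\in\overline K$. If $M\ne\emptyset$ and the inequality is strict on $D\setminus\{0\}$, then $0$ is a strict local minimum.

The representation is *regular* if $\overline K=D$. It is a *decomposition* if $h$ is sublinear and $f(0)=0$. In that case $\Delta F=F'(0;\cdot)$, and so $K=D$. Let $\operatorname{reg}(F)$ and $\operatorname{dec}(F)$ be the least dimensions of a regular representation and of a decomposition, with value $\infty$ if none exists. Thus $\operatorname{reg}(F)\le\operatorname{dec}(F)$.

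The cone $K$ depends only on the behavior of $h$ near $f(0)$. Hence we may always assume that $f(0)=0$, that $h(0)=0$, and that $h$ is globally Lipschitz.

Let $\mathcal I(n)$ consist of the functions given near $0$ by

$$F(x)=\max_{\varphi\in\Phi}\varphi(x),$$

where $\Phi$ is a compact subset of $C^2(r_0B)$ for some $r_0>0$, and $\varphi(0)=0$ for all $\varphi\in\Phi$. Such an $F$ is the composition of the sublinear function $\max$ on $C(\Phi)$ with a $C^2$ map vanishing at $0$. It therefore has a decomposition in Ioffe's Banach space setting. We write

$$\varphi(x)=\langle b_\varphi,x\rangle+A_\varphi(x)+E_\varphi(x),\tag{2.2}$$

where $A_\varphi$ is a quadratic form and $E_\varphi$ is the Taylor remainder.

A *modulus* is a positive nondecreasing function $\omega$ on $(0,1)$ with $\omega(0+)=0$. We say that $F\in\mathcal I(n,\omega)$ if $\Phi$ can be chosen so that, for some $C$,

$$\|\nabla^2\varphi(x)-\nabla^2\varphi(0)\|\le C\omega(|x|)\tag{2.3}$$

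for all $\varphi\in\Phi$ and all small $x\ne0$. The *exponent* of $\omega$ is

$$a:=\liminf_{r\downarrow0}\frac{\log(1/\omega(r))}{\log\log(1/r)}\in[0,\infty].\tag{2.4}$$

The modulus $(\log1/r)^{-a}$ has exponent $a$, and Hölder moduli have exponent $\infty$. We use the conventions $2/0=\infty$ and $2/\infty=0$.

It will be convenient to write $x=r\theta$ with $\theta\in S$, and to set $\sigma:=\log(1/r)$. Suppose that $E(x)=r^2\Gamma(\sigma,\theta)$. By the chain rule, the derivatives of $\Gamma$ of orders $0,1,2$ are $O(\eta(\sigma))$ if and only if

$$\|\nabla^iE(x)\|=O(r^{2-i}\eta(\sigma)),\qquad i=0,1,2.\tag{2.5}$$

If also $\eta(\sigma)\to0$ as $\sigma\to\infty$, then $E$ extends to a $C^2$ function whose value, gradient and Hessian vanish at $0$.

## 3. A dimension reduction theorem

We first place projective space on an *ovaloid*, that is, a smooth closed convex hypersurface of positive curvature, using $O(n)$ quadratic forms. The choice of forms is a variant of the antidiagonal measurements used in quantum tomography [5].

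We also use the following case of a theorem of Ghomi [7]. Let $X$ be a compact smooth submanifold of a Euclidean space. Suppose that for each $z_0\in X$ there is a vector $y$ with $\langle y,z-z_0\rangle\ge|z-z_0|^2$ for all $z\in X$. Then $X$ lies in an ovaloid.

**Lemma 3.1.** *If $d+2\ge\lceil5n/2\rceil$, there are a homogeneous quadratic map $q:\mathbb R^n\to\mathbb R^{d+1}$ and an ovaloid $\Sigma\subset\mathbb R^{d+1}$ such that $q|_S$ induces an embedding of $S/\{\pm1\}$ in $\Sigma$.*

**Proof.** Suppose first that $n=2k$, and identify $\mathbb R^n$ with $\mathbb C^k$. Let $\mathcal Q$ be spanned by the forms $|x_i|^2$ and the real and imaginary parts of $\sum_{i+j=p}x_ix_j$, $2\le p\le2k$. Then $|x|^2\in\mathcal Q$ and $\dim\mathcal Q\le5k-2$. Regard forms as real symmetric matrices, with the trace inner product.

We claim that a matrix $\Xi\in\mathcal Q^\perp$ with at most one negative eigenvalue is zero. Write
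$$\Xi=\sum_{l=1}^nv^l(v^l)^T-xx^T$$
with $v^l,x\in\mathbb R^n$. Let $v_i\in\mathbb C^n$ list the $i$th complex coordinates of $v^1,\dots,v^n$. Orthogonality to $\mathcal Q$ says that

$$|v_i|=|x_i|,\qquad\sum_{i+j=p}v_i^Tv_j=\sum_{i+j=p}x_ix_j.$$

If $x=0$, the claim follows. Otherwise let $i$ be the first index with $x_i\ne0$, so that $v_j=0$ for $j<i$. Taking $p=2i$ shows that $\rho:=v_i/x_i$ satisfies $\rho^T\rho=|\rho|^2=1$. Hence $\rho$ is real.

Suppose that $j>i$ and $v_l=x_l\rho$ for all $l<j$. The equation with $p=i+j$ gives $\rho^Tv_j=x_j$. Since $|v_j|=|x_j|$, it follows that $v_j=x_j\rho$. By induction $v^l=\rho_lx$ for every $l$, and $\Xi=0$.

Fix $\theta\in S$. By the claim, no nonzero member of $\mathcal Q^\perp$ is positive semidefinite on $\theta^\perp$. This has two consequences.

(i) *The map $Q\mapsto Q\theta$ takes $\mathcal Q$ onto $\mathbb R^n$.* Otherwise some nonzero matrix $v\theta^T+\theta v^T$ lies in $\mathcal Q^\perp$, and its quadratic form vanishes on $\theta^\perp$.

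(ii) *Some $Q\in\mathcal Q$ has $Q\theta=0$ and is positive definite on $\theta^\perp$.* Otherwise separation gives a nonzero positive semidefinite $\Xi$, with $\Xi\theta=0$, that is orthogonal to $\{Q\in\mathcal Q:Q\theta=0\}$. Then $\Xi-v\theta^T-\theta v^T\in\mathcal Q^\perp$ for some $v$. This form agrees with $\Xi$ on $\theta^\perp$, a contradiction.

For odd $n$, restrict the forms constructed on $\mathbb R^{n+1}$. Properties (i) and (ii) persist, and in both cases $\dim\mathcal Q\le\lceil5n/2\rceil$.

Complete $|x|^2$ to a basis of $\mathcal Q$. Let $q$ consist of the other basis elements, padded with zeros. By (i), $q|_S$ is an immersion. By (ii), for each $\theta_0\in S$ some affine function of $q(\theta)$ vanishes at $\theta_0$ and is at least $1-\langle\theta,\theta_0\rangle^2$ on $S$. Thus $q|_S$ identifies only antipodal points. Moreover $1-\langle\theta,\theta_0\rangle^2\ge c|q(\theta)-q(\theta_0)|^2$ for some $c>0$, so Ghomi's theorem applies to $q(S)$. □

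By positive curvature and compactness, the inner unit normal $\mathbf n$ of $\Sigma$ satisfies, for some $c>0$,

$$\langle\mathbf n(z_0),z-z_0\rangle\ge c|z-z_0|^2\qquad(z,z_0\in\Sigma).\tag{3.2}$$

To absorb the remainders $E_\varphi$, we let the image of $S$ wind around $q(S)$ inside $\Sigma$ as $r\downarrow0$, keeping the images at different scales apart.

**Theorem 3.3.** *Let $n\ge2$ and let $\omega$ have exponent $a>0$. Every $F\in\mathcal I(n,\omega)$ has a decomposition of dimension*

$$m:=\max\{\lfloor2/a\rfloor+2n+5,\ \lceil7n/2\rceil\}.$$

*The inner map $f$ can be chosen to depend only on $n$ and $a$.*

**Proof.** Put $L:=\lfloor2/a\rfloor+1$. Choose $\gamma>0$ with $\alpha:=2/L+3\gamma<a$, so that $\omega(e^{-\sigma})\le\sigma^{-\alpha}$ for large $\sigma$. Apply Lemma 3.1 with $d:=m-n-2$.

*The inner map.* Let $\mathcal N$ be the normal bundle of $q(S)$ in $\Sigma$. Its rank is $k+1$, where
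$$k:=m-2n-2\ge\max\{L+2,n\}.$$
We use two standard facts [8]. A vector bundle whose rank exceeds the dimension of its base has a nowhere vanishing section. If it is also stably trivial, then it is trivial.

The first fact, applied to $\mathcal N$ tensored with the tautological line bundle, gives smooth unit vectors $\nu(\theta)\in\mathcal N_{q(\theta)}$ with $\nu(-\theta)=-\nu(\theta)$. The orthogonal complement of $\nu$ in $q^*\mathcal N$ is stably trivial, because $TS\oplus q^*\mathcal N=q^*T\Sigma$ and both $S$ and $\Sigma$ are spheres. The second fact therefore gives a smooth family of linear isometries
$$T(\theta):\mathbb R^k\to\mathcal N_{q(\theta)}\cap\nu(\theta)^\perp.$$

By Perron's theorem [16, Chapter II], there are $\beta\in\mathbb R^L$ and $c>0$ such that $\operatorname{dist}(j\beta,\mathbb Z^L)\ge cj^{-1/L}$ for all integers $j\ge1$. Consequently
$$\operatorname{dist}(t(1,\beta),\mathbb Z^{L+1})\ge c'\min\{t,t^{-1/L}\}\qquad(t>0).$$
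For $t\le1/2$ this is seen from the first coordinate, and for $t>1/2$ by comparing $t$ with the nearest integer. The torus $\mathbb R^{L+1}/\mathbb Z^{L+1}$ embeds smoothly in $\mathbb R^{L+2}$. We thus obtain a curve $g:\mathbb R\to\mathbb R^k$, bounded together with each of its derivatives, such that

$$|g(\sigma)-g(\sigma')|\ge c\min\{|\sigma-\sigma'|,\ |\sigma-\sigma'|^{-1/L}\}.\tag{3.4}$$

For $\xi=(\sigma,\theta)$ with $\sigma$ large, define

$$W(\xi):=\sigma^{-\gamma}\big(\nu(\theta)+T(\theta)g(\sigma)\big),\qquad Z(\xi):=\exp_{q(\theta)}W(\xi),$$

where $\exp$ is the exponential map of $\Sigma$. Set
$$f(x):=(x,\ r^2,\ r^2Z(\sigma,\theta))\in\mathbb R^m,\qquad f(0):=0.$$
The derivatives of $Z-q$ of orders $0,1,2$ are $O(\sigma^{-\gamma})$. By (2.5), $f$ is $C^2$ near $0$.

*Separation.* Write $\tau:=\min\{\sigma,\sigma'\}$ and $|\xi-\xi'|:=|\sigma-\sigma'|+|\theta-\theta'|$. We claim that

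$$|Z(\xi)-Z(\xi')|\ge c\tau^{-\gamma}\min\{|\xi-\xi'|,\tau^{-1/L}\}.\tag{3.5}$$

By the tubular neighborhood theorem, $q(\theta)$ and $W(\xi)$ are Lipschitz functions of $Z(\xi)$. Choose the sign so that $\pm\theta$ is the nearer of $\theta,-\theta$ to $\theta'$. Since $W$ is uniformly Lipschitz in its second argument,

$$|\theta'\mp\theta|+|W(\sigma,\theta)-W(\sigma',\pm\theta)|\le C|Z(\xi)-Z(\xi')|.$$

For the lower sign, the difference of the two values of $W$ has component $\sigma^{-\gamma}+\sigma'^{-\gamma}$ along $\nu(\theta)$, and (3.5) follows. For the upper sign, the norm of this difference is at least a constant times

$$|\sigma^{-\gamma}-\sigma'^{-\gamma}|+\tau^{-\gamma}|g(\sigma)-g(\sigma')|.$$

If $|\sigma-\sigma'|\ge\tau$, the first term is at least $(1-2^{-\gamma})\tau^{-\gamma}$. Otherwise we apply (3.4) to the second. This proves (3.5).

*Supporting functions.* Fix $\varphi\in\Phi$ and $\xi_0=(\sigma_0,\theta_0)$. Put $\Gamma(\xi):=r^{-2}(A_\varphi+E_\varphi)(x)$ and $\delta Z:=Z(\xi)-Z(\xi_0)$. We show that there is a vector $y$ with $|y|\le C$ and

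$$|\Gamma(\xi)-\Gamma(\xi_0)-\langle y,\delta Z\rangle|\le C|\delta Z|^2\quad\text{for all }\xi,\tag{3.6}$$

where $C$ is independent of $\varphi$ and $\xi_0$. The two summands of $\Gamma$ may be treated separately.

The even function $A_\varphi(\theta)$ is a smooth function of $q(\theta)$, and hence of $Z(\xi)$ through the tubular projection. This function extends to $\mathbb R^{d+1}$ with a $C^2$ bound uniform in $\varphi$. Taylor's theorem gives (3.6) for this summand.

The summand $\Gamma_1:=r^{-2}E_\varphi$ has derivatives $O(\sigma^{-\alpha})$ up to order two, by (2.3) and (2.5). By (3.5), the least singular value of $Z'(\xi_0)$ is at least $c\sigma_0^{-\gamma}$. Hence we can solve $y^TZ'(\xi_0)=\Gamma_1'(\xi_0)$ with $|y|\le C\sigma_0^{\gamma-\alpha}$. Now put $\tau:=\min\{\sigma,\sigma_0\}$. Using Taylor's theorem when $|\xi-\xi_0|\le1$, and the bounds on $\Gamma_1$ and $y$ otherwise, we find

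$$
\begin{aligned}
|\Gamma_1(\xi)-\Gamma_1(\xi_0)-\langle y,\delta Z\rangle|
&\le C\tau^{\gamma-\alpha}\min\{|\xi-\xi_0|^2,1\}\\
&\le C\tau^{-2\gamma}\min\{|\xi-\xi_0|^2,\tau^{-2/L}\}.
\end{aligned}
$$

Together with (3.5), this proves (3.6).

By (3.2) and (3.6), there is a constant $C'$ such that
$$x\mapsto\langle b_\varphi,x\rangle+r^2\big[\Gamma(\xi_0)+\langle y-C'\mathbf n(Z(\xi_0)),\delta Z\rangle\big]$$
lies below $\varphi$ on a fixed neighborhood of $0$. It equals $\varphi$ at $e^{-\sigma_0}\theta_0$. This function has the form $\langle y^*,f(x)\rangle$, with $y^*$ bounded uniformly in $\varphi$ and $\xi_0$. Let $h$ be the support function of the set of all these vectors $y^*$. Then $h$ is finite and sublinear, and $F=h\circ f$ near $0$. □

## 4. Lower bounds for regular representations

Regularity forces $h$ to vanish along certain rays. We shall see that suitable rescalings of $h$ then form a decreasing sequence of convex functions. Such a sequence carries a limited amount of information, whereas a member of $\mathcal I(n,\omega)$ can carry new information at every scale.

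Excluding representations by comparing entropies is the method of Vitushkin's theorem on superpositions, as presented in [12]. The next lemma is an analogue, for monotone sequences, of the Dudley–Bronshtein estimate for a single convex function [2, 6].

An *$R$-chain* on $\mathbb R^l$ is a sequence $H_1\ge\dots\ge H_J$ of convex $R$-Lipschitz functions with $|H_k(0)|\le R$.

**Lemma 4.1.** *For $l\ge1$ and $R\ge1$ there is a constant $C$ such that the following hold for $0<\varepsilon\le1/2$.*

(a) *Let $(H_k)$ be an $R$-chain. Let $Z_k\subset RB$ be sets whose points are at least $\sqrt\varepsilon/R$ apart, with $H_k-H_{k+1}\ge\varepsilon$ on $Z_k$. Then $\sum_k\#Z_k\le C\varepsilon^{-1-l/2}$.*

(b) *The $R$-chains of length $J$ can be divided into at most $\exp(C\varepsilon^{-1-l/2}\log(J/\varepsilon))$ classes so that two chains in one class differ termwise by at most $\varepsilon$ on $RB$.*

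**Proof.** (a) Consider the Moreau envelopes $\widehat H_k(v):=\min_z\{H_k(z)+\frac12|z-v|^2\}$. They decrease with $k$ and are uniformly bounded on $(2R+1)B$. For $z\in Z_k$ choose $y\in\partial H_k(z)$. Then

$$\widehat H_k(v)\ge H_k(z)+\langle y,v-z\rangle-\tfrac12|y|^2,\qquad\widehat H_{k+1}(v)\le H_{k+1}(z)+\tfrac12|v-z|^2,$$

and hence
$$\widehat H_k(v)-\widehat H_{k+1}(v)\ge\varepsilon-\tfrac12|v-z-y|^2.$$
For fixed $k$, monotonicity of $\partial H_k$ shows that the points $z+y$ are at least $\sqrt\varepsilon/R$ apart. The open balls of radius $\sqrt\varepsilon/(2R)$ about them are disjoint and lie in $(2R+1)B$. Therefore
$$\int_{(2R+1)B}(\widehat H_k-\widehat H_{k+1})\ge c\,\varepsilon^{1+l/2}\,\#Z_k.$$
Summing over $k$ proves (a).

(b) Round the coefficients of supporting affine functions and lower their constant terms slightly. This gives a set $\mathcal A$ of at most $(C/\varepsilon)^{l+1}$ affine functions, with coefficients bounded in terms of $R$, having the following property. For each member $H$ of an $R$-chain and each $z\in RB$, some $\ell\in\mathcal A$ satisfies $\ell\le H$ on $RB$ and $\ell(z)\ge H(z)-\varepsilon/2$.

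Start with $p\in\mathcal A$ such that $p\le H_J$ on $RB$, and treat $k=J,J-1,\dots,1$ in turn. As long as $H_k(z)-p(z)>\varepsilon$ at some $z\in RB$, replace $p$ by $\max\{p,\ell\}$, where $\ell$ corresponds to $H_k$ and $z$.

Each replacement raises $p$ by at least $\varepsilon/2$ at a point of $RB$. The successive functions $p$, in reverse order, form an $R'$-chain with $R'$ depending only on $R$. By (a), there are at most $C\varepsilon^{-1-l/2}$ replacements in all. At the end of stage $k$ we have $p\le H_k\le p+\varepsilon$ on $RB$. It remains to classify chains by the initial function and the list of pairs $(k,\ell)$ used. □

**Lemma 4.2.** *Let $h$ be convex and $\Lambda$-Lipschitz on $\mathbb R^m$. Suppose that $h$ vanishes on $V\cap\rho B$, where $V$ is a convex cone. If $x,v\in V$ and $|x|,|v|<\rho/2$, then*

$$h(x+v+z)\le h(x+z)+4\Lambda|v||z|/\rho\quad\text{for all }z\in\mathbb R^m.$$

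**Proof.** We may assume $v\ne0$. Put $\mu:=2|v|/\rho$. Then $h(x+v/\mu)=h(x)=0$, and convexity gives

$$h(x+v+z)\le(1-\mu)\,h\Big(x+\frac z{1-\mu}\Big)\le(1-\mu)h(x+z)+\Lambda\mu|z|.$$

Since $|h(x+z)|\le\Lambda|z|$, the result follows. □

We can now prove the main lower bound.

**Theorem 4.3.** *Let $n\ge2$ and let $\omega$ have exponent $a\in[0,\infty]$. There is an $F\in\mathcal I(n,\omega)$, strongly convex near $0$ and minimized at $0$, such that*

$$\operatorname{reg}(F)\ge\max\{2/a+2n-3,\ 2n-1\}.$$

*In particular, if $a=0$, then $F$ has no regular representation of finite dimension.*

**Proof.** Write $x=(t,s)\in\mathbb R\times\mathbb R^{n-1}$. Put $U:=\{u\in\mathbb R^{n-1}:|u|\le1/4\}$ and $t_k:=e^{-k}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$.

*Step 1: a family of examples.* Let $\Phi_0$ consist of the polynomials

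$$3|x|^2,\qquad\langle p,s\rangle-t+3|x|^2,\qquad A_{p,u}(x):=t\langle p,s\rangle-|s-tu|^2+3|x|^2,$$

where $|p|\le1$ and $u\in U$.

A *block* consists of an interval of integers $I=\{J+1,\dots,2J\}$, a height $\eta>0$, a set $G\subset U$ whose points are at least $2\sqrt\eta$ apart, and a subset $Y\subset I\times G$. For each $(k,u)\in Y$, the block contributes the function

$$A_{p,u}(x)+\eta\,\chi(\sigma-k)|x|^2,$$

where $p$ is a unit vector with $\langle p,u\rangle=|u|$.

Take a sequence of blocks, possibly empty, with disjoint intervals and with $\eta\le\omega(e^{-2J-1})$ in each block. Let $\Phi$ be $\Phi_0$ together with all the contributed functions, and let $F:=\max_{\varphi\in\Phi}\varphi$. By (2.5), each perturbation has $C^2$ norm $O(\eta)$, and it is supported where $|x|\ge e^{-2J-1}$. Hence $\Phi$ is compact and $F\in\mathcal I(n,\omega)$.

All Hessians are at least the identity near $0$, and $F(x)\ge3|x|^2$. Moreover
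$$F'(0;(t,s))=\max\{0,|s|-t\},\qquad D=\{(t,s):|s|\le t\}.$$

Put $\Pi_k(u):=t_k^{-2}F(t_k(1,u))$. These functions converge uniformly on $U$ to $\Pi_\infty(u):=|u|+3(1+|u|^2)$. In each block, the separation of $G$ gives

$$\Pi_k(u)=\Pi_\infty(u)+\eta(1+|u|^2)\mathbf 1_Y(k,u)\qquad((k,u)\in I\times G).\tag{4.4}$$

*Step 2: consequences of regularity.* Let $(h,f)$ be a regular representation of such an $F$, of dimension $m$ and normalized as in Section 2. The kernel of $f'(0)$ lies in the pointed cone $D$, so $f'(0)$ is injective. After a linear change of coordinates,

$$f(x)=(x+O(|x|^2),\ w(x))\in\mathbb R^n\times\mathbb R^l,\qquad l:=m-n,$$

with $w(0)=0$ and $w'(0)=0$.

Since $K$ is convex and dense in $D$, it contains $\operatorname{int}D$. The cone $V:=\{|s|\le3t/4\}$ lies in a cone generated by finitely many vectors of $\operatorname{int}D$. Also $h(x,0)=\Delta F(x)\ge F'(0;x)\ge0$. It follows by convexity that $h(x,0)=0$ for all small $x\in V$.

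Since $(1+e^{-1})/4<3(1-e^{-1})/4$, there is a compact neighborhood $\Theta\subset V$ of $\{1\}\times U$ such that $\zeta'-\zeta/e\in V$ for all $\zeta,\zeta'\in\Theta$. Put
$$H_k^\zeta(z):=t_k^{-2}h(t_k\zeta,t_k^2z).$$
Apply Lemma 4.2 to the cone $V\times\{0\}$, with base point $t_{k+1}\zeta/e$ and increment $t_{k+1}(\zeta'-\zeta/e)$. For large $k$ it gives

$$h(t_{k+1}\zeta',t_{k+1}^2z)\le h\big(e^{-2}(t_k\zeta,t_k^2z)\big)+O(t_k^3)|z|.$$

As $h$ is convex and $h(0)=0$, we conclude that

$$H_{k+1}^{\zeta'}(z)\le H_k^\zeta(z)+C_1t_k|z|\qquad(\zeta,\zeta'\in\Theta,\ z\in\mathbb R^l).\tag{4.5}$$

Define $H_k(z):=H_k^{(1,0)}(z)+2C_1t_k|z|$. These functions are convex, uniformly Lipschitz, and zero at $0$. By (4.5), they decrease with $k$ for large $k$.

The maps $w_k(u):=t_k^{-2}w(t_k(1,u))$ converge in $C^2(U)$ to a polynomial map $w_\infty$ of degree at most two. Moreover $\Pi_k(u)=H_k^\zeta(w_k(u))$ for some $\zeta=(1,u)+O(t_k)$. Two applications of (4.5) give, uniformly on $U$,

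$$H_{k+1}(w_k(u))-O(t_k)\le\Pi_k(u)\le H_{k-1}(w_k(u))+O(t_k).\tag{4.6}$$

Letting $k\to\infty$, we see that $\Pi_\infty$ is a Lipschitz function of $w_\infty$. Since $\Pi_\infty(u)-\Pi_\infty(0)\ge|u|$, the derivative $w_\infty'(0)$ is injective. Thus $l\ge n-1$, that is, $m\ge2n-1$. It also follows that, for all sufficiently large $R$ and $k$,
$$|w_k(u)-w_k(u')|\ge|u-u'|/R\qquad(|u|,|u'|\le1/R).$$

If $a=\infty$ or $2/a+n-3\le1$, the theorem is now proved, with no blocks. We exclude these cases from here on.

*Step 3: counting.* Fix integers $l$ and $R$ with $1\le l<2/a+n-3$ and $R\ge4$. Choose $\alpha>a$ with $l<2/\alpha+n-3$. For large $J$, put $I:=\{J+1,\dots,2J\}$, $\eta:=J^{-\alpha}$ and $\varepsilon:=\eta/16$. Let $G$ be a maximal $2\sqrt\eta$-separated subset of $\{|u|\le1/R\}$. Then
$$(4R^2\eta)^{-(n-1)/2}\le\#G\le C\eta^{-(n-1)/2}.$$

We use the Kolmogorov–Tikhomirov estimate [12]. For $0<\kappa\le\delta$, the ball of radius $\delta$ in $C^2(U,\mathbb R^l)$ can be divided into at most $\exp(C(\delta/\kappa)^{(n-1)/2})$ classes of diameter at most $\kappa$ in the uniform norm, with $C=C(n,l)$. We may therefore fix $\delta=\delta(n,l,R)>0$ so that, for $\kappa=\varepsilon/R$ and all large $J$, there are at most $2^{\#G/2}$ classes.

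Call $Y\subset I\times G$ *realizable* if there exist an $R$-chain $(H_k)_{J\le k\le2J+1}$ on $\mathbb R^l$, a polynomial map $w_\infty$ of degree at most two with coefficients bounded by $R$, and maps $w_k:U\to RB$ for $k\in I$, such that

- $\|w_k-w_\infty\|_{C^2(U)}\le\delta$;
- $|w_k(u)-w_k(u')|\ge|u-u'|/R$ for $u,u'\in G$;
- the numbers $\Pi_k(u)$ defined by (4.4) satisfy (4.6) on $I\times G$, with $\varepsilon$ in place of $O(t_k)$.

Choose one realization for each realizable $Y$. Call $(k,u)$ *exceptional* if $(H_{k-1}-H_{k+1})(w_k(u))>\varepsilon$. Lemma 4.1(a), applied separately to the terms of even and odd index, shows that there are at most $C\eta^{-1-l/2}$ exceptional pairs. Record the following data:

- the exceptional pairs, and which of them belong to $Y$;
- the class of the chain in Lemma 4.1(b);
- the class of each $w_k-w_\infty$;
- the class of $w_\infty$ in a partition into $(C/\eta)^C$ sets of uniform diameter at most $\varepsilon/R$.

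These data determine $Y$. Indeed, for two realizations with the same data, the values $H_{k+1}(w_k(u))$ differ by at most $3\varepsilon$. At a pair that is not exceptional,
$$\Pi_k(u)-H_{k+1}(w_k(u))\in[-\varepsilon,2\varepsilon].$$
The two values of $\Pi_k(u)$ thus differ by at most $6\varepsilon<\eta$. By (4.4), membership in $Y$ is the same for both.

The number of realizable sets is consequently at most

$$2^{J\#G/2}\exp\big(CJ^{\alpha(1+l/2)}\log J\big).\tag{4.7}$$

Now $J\#G\ge cJ^{1+\alpha(n-1)/2}$, and our choice of $\alpha$ gives $\alpha(1+l/2)<1+\alpha(n-1)/2$. Hence (4.7) is less than $2^{J\#G}$ for all large $J$, and some $Y$ is not realizable.

*Step 4: choice of the blocks.* Since $\alpha>a$, there are arbitrarily large $J$ with $J^{-\alpha}\le\omega(e^{-2J-1})$. To see this, take $\alpha'\in(a,\alpha)$ and a large $\sigma$ with $\omega(e^{-\sigma})\ge\sigma^{-\alpha'}$, and put $J:=\lfloor(\sigma-1)/2\rfloor$.

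List the pairs $(l,R)$ of Step 3 so that each occurs infinitely often. For the $j$th entry, choose a block as in Step 3 whose set $Y_j$ is not realizable, and such that
$$J_j>2J_{j-1},\qquad\eta_j\le\omega(e^{-2J_j-1}),\qquad e^{-J_j}\le\eta_j/j.$$
Let $F$ be the resulting function.

Suppose that $F$ has a regular representation with $l=m-n<2/a+n-3$. Fix $R$ large enough for all the bounds of Step 2. The number $\delta(n,l,R)$ is then fixed as well. Since $w_k\to w_\infty$ in $C^2(U)$, and the errors in (4.6) are $O(\eta_j/j)$ on the $j$th block, $Y_j$ is realizable for every large $j$ whose entry is $(l,R)$. This contradiction completes the proof. □

The functions just constructed use infinite families $\Phi$. For finite families, a simpler count gives an exact result.

**Theorem 4.8.** *For every $N\ge2$ there are $C^2$ functions $\varphi_1,\dots,\varphi_N$ on $\mathbb R^2$, vanishing at $0$ and $C^\infty$ elsewhere, such that $F:=\max_i\varphi_i$ is minimized at $0$ and*
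$$\operatorname{reg}(F)=\operatorname{dec}(F)=N.$$

**Proof.** Let $-1=p_1<\dots<p_N=1$ be equally spaced. With $x=(t,s)$, and $\chi$ and $t_k$ as before, set

$$\varphi_i(x):=p_is+|x|^2\Big(2-p_i^2+\sum_{k\ge1}v_{ki}\,\chi(\sigma-k)\Big),$$

where $v_{ki}\in[0,N^{-2}]$ and $v_{ki}\to0$ as $k\to\infty$. These functions are $C^2$ by (2.5). We have $F(x)\ge|x|^2$, $D=\mathbb R\times\{0\}$ and $\operatorname{dec}(F)\le N$. Since $(p_i-p_j)^2>N^{-2}$ for $i\ne j$,

$$t_k^{-2}F(t_k,2p_it_k^2)=2+p_i^2+v_{ki}+O(t_k^2).$$

Consider a normalized regular representation of dimension less than $N$. After padding, its dimension is $N-1$. Regularity forces $K=D$, so $h$ vanishes near $0$ on the span of $b:=\partial_tf(0)$. Lemma 4.2, used in both directions along this span, gives
$$h(tb+z)=h(z)+O(|t||z|).$$
Also $f(t_k,2p_it_k^2)=t_kb+t_k^2(w_k+p_iw)+O(t_k^3)$, where $w:=2\partial_sf(0)$ and the vectors $w_k$ are bounded. Therefore

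$$2+p_i^2+v_{ki}=H_k(w_k+p_iw)+O(t_k),\tag{4.9}$$

where the functions $H_k(z):=t_k^{-2}h(t_k^2z)$ decrease with $k$.

Fix an integer $R\ge1$ and put $\eta:=1/(RN^2)$. Consider the arrays $(v_{ki})_{J<k\le2J,\ 1\le i\le N}$ with entries in $\varepsilon\mathbb Z\cap[0,\eta]$. There are at least $(\eta/\varepsilon)^{NJ}$ of them. Call an array *realizable* if (4.9) holds with error at most $\varepsilon/8$ for some $R$-chain on $\mathbb R^{N-1}$ and some $w_k,w\in RB$.

A realizable array is determined by the class of its chain at precision $\varepsilon/8$ and the positions of the $J+1$ vectors $w_k,w$ at precision $\varepsilon/(8R)$. By Lemma 4.1(b), their number is at most
$$(J/\varepsilon)^{C'}(C/\varepsilon)^{(N-1)(J+1)},$$
with $C=C(N,R)$ and $C'=C'(N,R,\varepsilon)$. Choose $\varepsilon\le1/2$ so small that $(\eta/\varepsilon)^N\ge2(C/\varepsilon)^{N-1}$. For all large $J$, some array is then not realizable.

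For each $R$, choose such an array with $e^{-J}\le\varepsilon/R$, keeping the index intervals disjoint. Set all remaining $v_{ki}$ equal to zero. A regular representation of dimension less than $N$ would, by (4.9), make the $R$th array realizable for all large $R$. Hence none exists. □

## 5. The relaxed condition $\Delta F(td)=o(t^2)$

The proofs in Section 4 use the exact inequality $\Delta F(td)\le0$ in the definition of $K$. The second order theory that followed [3], in particular [4, 10, 11], retains a curvature term of the outer function. From that point of view, (2.1) only requires the curvature term to vanish. Part (1) below is this known observation, with a short proof for completeness. Part (2) shows that the weaker requirement can be met in a dimension independent of the modulus.

**Proposition 5.1.** (1) *If $F=h\circ f$ has a local minimum at $0$ and $\Delta F(td)\le o(t^2)$ as $t\downarrow0$, then* (2.1) *holds at $d$.*

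(2) *Every $F\in\mathcal I(n)$ has a representation of dimension $\lceil7n/2\rceil+1$ in which $\Delta F(td)=tF'(0;d)+o(t^2)$ as $t\downarrow0$, for every $d$.*

**Proof.** (1) Normalize as in Section 2. For $v\in\mathbb R^n$ put $z:=f'(0)v+\frac12f''(0)(d,d)$. By convexity,

$$0\le F(td+t^2v)\le\tfrac12\Delta F(2td)+\tfrac12h(2t^2z)+o(t^2)\le t^2h'(0;z)+o(t^2).$$

Thus $\max_{y\in\partial h(0)}\langle y,z\rangle\ge0$ for every $v$. Take the infimum over $v$ and apply the minimax theorem to obtain (2.1).

(2) Take $q$ from Lemma 3.1 so that $\bar q(x):=(|x|^2,q(x))$ has $\lceil5n/2\rceil$ components. Each $A_\varphi|_S$ is a smooth function of $q(\theta)$. As in the proof of Theorem 3.3, Taylor's theorem and (3.2) give uniformly bounded sets $Y_\varphi$ with
$$A_\varphi(x)=\max_{y\in Y_\varphi}\langle y,\bar q(x)\rangle.$$

Let $\omega_0(r):=\sup\{\|\nabla^2E_\varphi(x)\|:\varphi\in\Phi,\ |x|\le r\}$. By compactness of $\Phi$, this nondecreasing function is continuous and vanishes at $0$. For small $r$ and $x$, put
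$$\omega_1(r):=\int_1^2\omega_0(r\lambda)\,d\lambda,\qquad\Omega(x):=\int_0^{|x|}r\,\omega_1(r)\,dr.$$
The eigenvalues of $\nabla^2\Omega$ are $\omega_1(r)$ and $\omega_1(r)+r\omega_1'(r)$. Both are at least $\omega_0(r)$, and both tend to zero with $r$. Hence $\Omega$ is $C^2$, and the functions $E_\varphi+\Omega$ are convex near $0$ and uniformly $o(|x|^2)$.

Set $f:=(x,\bar q,\Omega)$ and, for small $x$,
$$h(x,z,\lambda):=\sup_{\varphi\in\Phi,\ y\in Y_\varphi}\{\langle b_\varphi,x\rangle+\langle y,z\rangle+E_\varphi(x)+\Omega(x)\}-\lambda.$$
This function is convex and Lipschitz, so it has a finite convex extension. Then $F=h\circ f$ near $0$, and
$$\Delta F(td)=h(td,0,0)=t\max_{\varphi\in\Phi}\langle b_\varphi,d\rangle+o(t^2)=tF'(0;d)+o(t^2).\qquad\square$$

The lower bounds of Section 4 therefore concern the condition $\overline K=D$ and every condition that implies it, including decomposability. They do not rule out low dimensional representations in which (2.1) holds on all of $D$. For $n=2$ and $a=0$, the function of Theorem 4.3 has a representation with three components. It has one with eight components in which the relaxed condition holds on $D$, and it has a decomposition through a Banach space. Nevertheless, $\overline K\ne D$ in every finite dimensional representation.

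## References

[1] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).

[2] E.M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Mathematical Journal* 17 (1976) 393–398.

[3] J.V. Burke, "Second order necessary and sufficient conditions for convex composite NDO," *Mathematical Programming* 38 (1987) 287–302.

[4] J.V. Burke and R.A. Poliquin, "Optimality conditions for non-finite valued convex composite functions," *Mathematical Programming* 57 (1992) 103–120.

[5] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz and B. Zeng, "Uniqueness of quantum states compatible with given measurement results," *Physical Review A* 88 (2013) 012109.

[6] R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory* 10 (1974) 227–236.

[7] M. Ghomi, "Strictly convex submanifolds and hypersurfaces of positive curvature," *Journal of Differential Geometry* 57 (2001) 239–271.

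[8] D. Husemoller, *Fibre Bundles*, 3rd ed. (Springer, New York, 1994).

[9] A.D. Ioffe, "Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality," *SIAM Journal on Control and Optimization* 17 (1979) 266–288.

[10] A.D. Ioffe, "Variational analysis of a composite function: A formula for the lower second order epi-derivative," *Journal of Mathematical Analysis and Applications* 160 (1991) 379–405.

[11] H. Kawasaki, "An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems," *Mathematical Programming* 41 (1988) 73–96.

[12] A.N. Kolmogorov and V.M. Tikhomirov, "ε-entropy and ε-capacity of sets in functional spaces," *American Mathematical Society Translations*, Series 2, 17 (1961) 277–364.

[13] W. Ouyang and A. Milzarek, "Variational properties of decomposable functions. Part I: Strict epi-calculus and applications," arXiv:2311.07267 (2023).

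[14] F.M. Pirani, "DC decompositions and cutting-plane approximation: geometry and complexity," arXiv:2609.28319 (2026).

[15] R.T. Rockafellar, "Favorable classes of Lipschitz continuous functions in subgradient optimization," Working Paper WP-81-001, IIASA (Laxenburg, 1981).

[16] W.M. Schmidt, *Diophantine Approximation*, Lecture Notes in Mathematics 785 (Springer, Berlin, 1980).

[17] A. Shapiro, "On a class of nonsmooth composite functions," *Mathematics of Operations Research* 28 (2003) 677–692.

[18] P. Yang, W. Yao and J. Zhang, "A composite representation theorem for solution mappings in regularized composite optimization with applications to Hausdorff Lipschitz stability," arXiv:2610.17105 (2026).
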